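# The global minimax rate for planar Darcy functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax rate for linear functionals of the conductivity in the nonlinear planar Darcy problem, with no assumption on the critical points of the potential. Fix a smooth bounded domain, a smooth positive source, a nonzero smooth weight of compact support, and $s\ge3$. Over every sufficiently large $H^s$ ball of conductivities with a small positive lower bound, the white-noise risk has the exact order $N^{-(2s+1)/(4s+8)}\log N$. The upper bound rests on a uniform stretching estimate for planar gradient flows. The matching logarithm comes from a trajectory joining two saddles. In dimension $d\ge3$, with $s\ge d+1$, the same power bounds the linearized risk at every smooth reference, up to an arbitrarily small loss in the exponent. Yet the nonlinear risk over large balls is then polynomially slower. Its exact exponent for $d\ge3$ is not determined here.

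## 1 Setting and results

The difficulty of estimating a Darcy functional is measured by the roughness of its exit potential, the integral of the weight along ascending gradient lines. A planar saddle makes this potential logarithmic across a curve. If one outgoing branch runs into a second saddle, the coefficient of the logarithm jumps across that curve. We show that this is the worst case in the plane, however numerous or degenerate the critical points are.

Nickl and Paternain [3] showed that the efficient information for smooth Darcy functionals can vanish. Liu, Chang and Hu [1] found the linearized rates when the potential has a single critical point, a nondegenerate minimum. Schubr [2] treated an exactly quadratic two-block saddle, with perturbations supported near it. Here we study the nonlinear experiment over a whole Sobolev ball, where the critical set is unknown and changes with the parameter.

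Let $\Omega\subset\mathbb R^d$, $d\ge2$, be smooth, bounded and connected. Let $g\in C^\infty(\overline\Omega)$ be strictly positive, and let $\psi\in C_c^\infty(\Omega)$ be nonzero. Throughout, $s\ge d+1$. Write $L_f=\operatorname{div}(f\nabla\,\cdot\,)$, and let $u_f$ solve $L_fu_f=g$ with zero trace. We observe $Y=u_f+N^{-1/2}\mathbb W$, where $\mathbb W$ is Gaussian white noise on $L^2(\Omega)$ and $N\ge2$. The parameter class, assumed nonempty, and its minimax risk are

$$\mathcal F_s(M)=\{f:\|f\|_{H^s(\Omega)}\le M,\ f\ge1/M\},\qquad R_N(M)=\inf_{\widehat\Psi}\sup_{f\in\mathcal F_s(M)}\mathbb E_f\Big|\widehat\Psi-\int f\psi\Big|.$$

In the linearized experiment at $f$, the mean is $-L_f^{-1}\operatorname{div}(h\nabla u_f)$ with $\|h\|_{H^s}\le1$, and the target is $\int h\psi$. We denote its minimax mean absolute error by $R_N^{\rm lin}(f)$.

**Theorem 1.** *Let $d=2$ and $s\ge3$. There is $M_0=M_0(\Omega,g,\psi,s)$ such that, for every fixed $M\ge M_0$,*

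$$R_N(M)\asymp N^{-(2s+1)/(4s+8)}\log N\qquad(N\to\infty).$$

*The upper bound holds for every $M$.*

**Theorem 2.** *Let $d\ge2$ and $s\ge d+1$. Suppose that $f\in\mathcal F_s(M)$ and $u_f\in C^\infty(\overline\Omega)$, as holds when $f$ is smooth. Then for every $\gamma>0$,*

$$R_N^{\rm lin}(f)\le C_{f,\gamma}\,N^{-(2s+1)/(4s+8)+\gamma}.$$

**Theorem 3.** *Let $d\ge3$ and $s\ge d+1$. There are $M_0$ and $\kappa_1<1$, depending on $\Omega,g,\psi,s$, with the following property. For every $M\ge M_0$ there are $\kappa_0,c,C>0$ such that, for all large $N$,*

$$c\,N^{-(2s+\kappa_1)/(4s+8)}\le R_N(M)\le C\,N^{-(2s+\kappa_0)/(4s+8)}.$$

The nonparametric linearized exponent in [1] is $(2s+\kappa)/(4s+8)$, where $\kappa>1$ is the trace of the Hessian at the minimum divided by its largest eigenvalue. On flat ellipsoids $\kappa$ approaches one, so Theorem 2 has the best exponent valid for all smooth models. In the plane, [1] obtains exact nonlinear rates slower than $N^{-1/2}$ only on classes with isotropic critical Hessians near the constant conductivity. The nonlinear results of [2] are lower bounds. Theorem 1 gives matching bounds on a full ball. Theorems 2 and 3 show that for $d\ge3$ the global exponent is strictly worse than the worst linearized exponent at smooth references.

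From [1] we take the one-step estimator, the frequency truncation of the exit potential, and the device of prescribing a source and solving a transport equation for the alternative. From [2] we take the idea that a source with zero marginal still moves the target when saddle transit times vary across it.

## 2 An upper bound from the exit potential

In this section and the next, constants depend only on $\Omega,g,\psi,s,M$. Write $u=u_f$ and $b=\nabla u$.

The class is compact in $C^{1,\alpha}(\overline\Omega)$ for some $\alpha>0$. By Schauder theory its potentials form a compact subset of $C^2(\overline\Omega)$. Bootstrapping $\Delta u=(g-\nabla f\cdot b)/f$ gives $\|u\|_{H^{s+1}}\le C$. The maximum principle, the Hopf lemma and compactness give $u\le-c$ on $\operatorname{supp}\psi$, an outward normal derivative $\partial_\nu u\ge c$, and $|b|\ge c$ on a fixed boundary collar.

The descending flow $\Phi_t$ of $-b$ therefore maps $\overline\Omega$ into itself for $t\ge0$. It keeps $\operatorname{supp}\psi$ in a compact set $K\subset\Omega$ independent of $f$. Its Jacobian $J_t$ satisfies

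$$\frac d{dt}\big[f(\Phi_t)J_t\big]=-g(\Phi_t)J_t,\qquad\text{so}\qquad J_t\le Ce^{-ct}.\tag{1}$$

Let $\psi_t=\psi\circ\Phi_t^{-1}$, extended by zero outside $\Phi_t(\Omega)$. Then $\psi_t\in C^1_c$ is supported in $K$, $\partial_t\psi_t=b\cdot\nabla\psi_t$, and $\|\psi_t\|_2\le Ce^{-ct}$. The exit potential is $w=-\int_0^\infty\psi_t\,dt\in L^2(\mathbb R^d)$. Thus $-w(z)$ is the time integral of $\psi$ along the ascending trajectory from $z$. We have $b\cdot\nabla w=\psi$ weakly, that is,

$$\int h\psi=-\int w\operatorname{div}(hb),\qquad h\in C^1(\overline\Omega).\tag{2}$$

Put

$$\omega_f(\epsilon)=\epsilon+\sup_{|z|\le\epsilon}\|w(\cdot+z)-w\|_2,\qquad I_f(T)=\int_0^T\!\!\int_\Omega|\operatorname{cof}D\Phi_t|\,dz\,dt.$$

A change of variables gives $\|\nabla\psi_t\|_1\le C\int_\Omega|\operatorname{cof}D\Phi_t|$. Hence $w^T=-\int_0^T\psi_t\,dt$ has $\|\nabla w^T\|_1\le CI_f(T)$ and $\|w^T\|_\infty\le CT$. Since $\|w^T(\cdot+z)-w^T\|_2^2\le2|z|\,\|w^T\|_\infty\|\nabla w^T\|_1$, we obtain

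$$\omega_f(\epsilon)\le\epsilon+C\sqrt{\epsilon\,T\,I_f(T)}+Ce^{-cT}\qquad(T>0).\tag{3}$$

The rest of this section proves that, for $\epsilon=N^{-1/(2s+4)}$,

$$R_N^{\rm lin}(f)\le C\epsilon^s\omega_f(\epsilon),\qquad R_N(M)\le C\epsilon^s\sup_{f\in\mathcal F_s(M)}\omega_f(\epsilon).\tag{4}$$

Let $S_q$ be the dyadic dilates of a smooth Fourier cutoff, with symbol one for $|\xi|\le2^q$ and zero for $|\xi|\ge2^{q+1}$. Put $P_q=S_{q+1}-S_q$. Fix $\chi\in C_c^\infty(\Omega)$ equal to one near $K$, and choose $q_0$ with $\epsilon/2<2^{-q_0}\le\epsilon$. Our approximate potential is $w_\epsilon=\chi S_{q_0}w$.

The triangle inequality gives $\|w(\cdot+z)-w\|_2\le(1+2^q|z|)\,\omega_f(2^{-q})$. The kernel of $P_q$ and the derivatives of the kernel of $S_q$ have zero integral. It follows that

$$\|P_qw\|_2\le C\omega_f(2^{-q}),\qquad\|w_\epsilon\|_{H^i}\le C\epsilon^{-i}\omega_f(\epsilon)\quad(i=1,2).\tag{5}$$

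We claim the bias bound

$$\Big|\int h(\psi-b\cdot\nabla w_\epsilon)\Big|\le C\epsilon^s\omega_f(\epsilon)\|h\|_{H^s}.\tag{6}$$

A direct estimate loses one derivative, because $\operatorname{div}(hb)$ lies only in $H^{s-1}$. We recover it from the transport equation and the smoothness of $\operatorname{div}(fb)=g$.

Take $\|h\|_{H^s}=1$. Put $\phi=\chi h/f$ and $j=\widetilde\chi fb$, where $\widetilde\chi\in C_c^\infty(\Omega)$ equals one near $\operatorname{supp}\chi$. Then

$$\chi\operatorname{div}(hb)=j\cdot\nabla\phi+F_0,\qquad F_0=g\phi-h\,b\cdot\nabla\chi,$$

and $j,\phi,F_0$ are bounded in $H^s(\mathbb R^d)$. Moreover $j\cdot\nabla w=f\psi$. By (2), the integral in (6) equals $-\sum_{q\ge q_0}\int(j\cdot\nabla\phi+F_0)P_qw$.

Let $\varphi_q$ be the kernel of $P_q$. The DiPerna–Lions commutator [5] has the form

$$(j\cdot\nabla P_qw-P_q(f\psi))(x)=\int\operatorname{div}_z\big[\varphi_q(z)(j(x)-j(x-z))\big]\,(w(x-z)-w(x))\,dz.$$

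Here subtracting $w(x)$ is allowed because the kernel is a divergence. The $L^2$ norm of this expression is at most $C\|\nabla j\|_\infty\omega_f(2^{-q})$, and $\|P_q(f\psi)\|_2\le C2^{-q}$. Put $j_q=S_{q-2}j$. Since $\|j-j_q\|_\infty\le C2^{-q}$, we conclude that

$$\|\operatorname{div}(j_qP_qw)\|_2\le C\omega_f(2^{-q}).$$

Now write

$$\int(j\cdot\nabla\phi+F_0)P_qw=-\int\phi\operatorname{div}(j_qP_qw)+\int F_0P_qw+\int((j-j_q)\cdot\nabla\phi)P_qw.$$

The first two terms pair a function bounded in $H^s$ with one whose spectrum lies in $|\xi|\ge2^{q-1}$. For the third, use $\|j-j_q\|_2\le C2^{-qs}$ and $\|\nabla\phi\|_\infty\le C$. Each term is thus $O(2^{-qs}\omega_f(2^{-q}))$. Summing over $q\ge q_0$ proves (6), since $\omega_f$ is increasing.

In the linearized experiment, pair the observation with $L_fw_\epsilon$. The bias is bounded by (6). The noise is bounded by (5) and $N^{-1/2}=\epsilon^{s+2}$. This is the first inequality in (4).

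For the nonlinear experiment, add and subtract an independent white noise to obtain independent observations $Y_1,Y_2$ at noise level $(2/N)^{1/2}$. Averaging the final estimator over the added noise does not increase its risk. A projection estimator based on $Y_1$ recovers $u_f\in H^{s+1}$ with root mean square $L^2$ error $O(r_N)$, where $r_N=N^{-(s+1)/(2s+2+d)}$. Choose the closest point $u_{\hat f}$ in a finite $r_N$-net of $\{u_f:f\in\mathcal F_s(M)\}$. With $h=f-\hat f$ and $v=u_f-u_{\hat f}$ we have

$$\mathbb E\|v\|_2^2\le Cr_N^2,\qquad L_{\hat f}v=-\operatorname{div}(h\nabla u_f).$$

Construct $w_\epsilon$ at $\hat f$ and set

$$\widehat\Psi=\int\hat f\psi+\langle Y_2-u_{\hat f},L_{\hat f}w_\epsilon\rangle.$$

Conditionally on $Y_1$, its standard deviation is $O(\epsilon^s\omega_{\hat f}(\epsilon))$ and its bias is

$$-\int h(\psi-\nabla u_{\hat f}\cdot\nabla w_\epsilon)+\int h\nabla v\cdot\nabla w_\epsilon.$$

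The first term is covered by (6). By (5), it remains to show that $\mathbb E\,\|h\|_2\|\nabla v\|_\infty\le C\epsilon^{s+1}$.

Integration by parts gives

$$\int\frac hf\operatorname{div}(h\nabla u_f)=\frac12\int g\,\frac{h^2}{f^2}+\frac12\int_{\partial\Omega}\frac{h^2}f\,\partial_\nu u_f.$$

The boundary term is nonnegative, so we have the familiar stability bound $\|h\|_2\le C\|v\|_{H^2}$ (compare [4]). Interpolation with $\|v\|_{H^{s+1}}\le C$ yields

$$\|h\|_2\le C\|v\|_2^{(s-1)/(s+1)},\qquad\|\nabla v\|_\infty\le C\|v\|_2^{(s-d/2)/(s+1)}.$$

By Jensen's inequality the expected product is $O(N^{-(2s-1-d/2)/(2s+2+d)})$. This is $O(\epsilon^{s+1})$ when $2s^2+2s-6-2ds-3d\ge0$. That polynomial equals $d-2$ at $s=d+1$ and increases afterwards. This proves (4).

## 3 A stretching bound for planar gradient flows

Let $d=2$, so that $|\operatorname{cof}D\Phi_t|=|D\Phi_t|$. We prove that, uniformly over $\mathcal F_s(M)$,

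$$\int_0^T\!\!\int_\Omega|D\Phi_t|\,dz\,dt\le CT\qquad(T\ge1).\tag{7}$$

Write $H=D^2u$ and fix a uniform bound $A\ge1$ for its operator norm. Let $\ell_T(z)=\int_0^T|b(\Phi_tz)|\,dt$ be the length travelled from $z$. We will derive (7) from three estimates:

$$|\{|b|\le r\}|\le Cr,\qquad\ell_\infty\le L,\qquad\int_{|b|\ge e^{-2AT}}\frac{\ell_T}{|b|^2}\le CT,\tag{8}$$

where $L$ is a uniform constant.

**Charts.** Since $f\Delta u=g-\nabla f\cdot b$, there are $c_0,\delta_0>0$ such that $\Delta u\ge2c_0$ on $\{|b|\le\delta_0\}$. We may assume that this set avoids the boundary collar. Put $\eta=c_0/100$. Choose $\rho>0$ so that every disc of radius $6\rho$ centered in this set lies in $\Omega$, and $H$ differs on it by at most $\eta/4$ from its central value. Put $\delta=\min(\delta_0,\eta\rho)$ and $E=\{|b|\le\delta\}$.

Cover $E$ by a bounded number of discs $B_i$ of radius $\rho$ with centers in $E$. At each center choose orthonormal coordinates $(x,y)$ in which the Hessian is $\operatorname{diag}(\lambda,\lambda')$, with $\lambda\ge\lambda'$. Then $\lambda\ge c_0$. Call the disc *nondegenerate* if $|\lambda'|\ge\eta/2$, and a *valley* otherwise.

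In a nondegenerate disc, $|b(z)-b(z')|\ge\eta|z-z'|/4$. The set $B_i\cap\{|b|\le r\}$ therefore has diameter $O(r)$ and area $O(r^2)$. The oscillation of $u$ on it is $O(r^2)$.

In a valley, work on the square $Q=[-4\rho,4\rho]^2$, where $|H-\operatorname{diag}(\lambda,0)|\le\eta$. Write $b=(b_1,b_2)$. We have $|b_1(0,y)|\le5\eta\rho$ and $\partial_xb_1\ge\lambda-\eta$. So $b_1$ vanishes on a $C^1$ graph $x=\xi(y)$ with $|\xi|\le\rho$. Put

$$m(y)=u(\xi(y),y),\qquad a(y)=|m'(y)|=|b_2(\xi(y),y)|.$$

Convexity in $x$ and $|\partial_xb_2|\le\eta$ give, on $Q$,

$$|x-\xi(y)|\le\frac{2|b_1|}\lambda,\qquad|b_2-m'(y)|\le\frac{|b_1|}2,\qquad0\le u-m(y)\le\frac{b_1^2}\lambda.\tag{9}$$

In particular $Q\cap\{|b|\le r\}$ lies in $\{|x-\xi(y)|\le Cr,\ a(y)\le2r\}$. Together with the nondegenerate case, this proves the first estimate in (8).

Along the descending flow, $\dot b=-Hb$. Call a point of $Q$ *slow* if $|b_1|\le|b_2|$, and *fast* otherwise. When $|b_1|=|b_2|>0$,

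$$\frac d{dt}(|b_1|-|b_2|)\le-(\lambda-4\eta)|b_1|<0.$$

A slow trajectory therefore stays slow while it remains in $Q$. At fast points $\frac d{dt}|b_1|\le-\lambda|b_1|/2$, so the fast phase starting at $z$ has length at most $3|b(z)|/c_0$. This is less than $\rho/4$ for $z\in E$. In the slow phase of a nonconstant trajectory, $y$ is strictly monotone and

$$|\dot x|\le|\dot y|=|b_2|\le2a(y),\qquad|\dot b_2|\le2\eta|b_2|.\tag{10}$$

**The length bound.** Fix a nonconstant trajectory. Along it, $u$ decreases at rate $|b|$ per unit length. The length outside $E$ is thus at most $\delta^{-1}\operatorname{osc}u$. In a nondegenerate disc, the total length in the shell $r/2<|b|\le r$ is at most $Cr^2/r$. This sums over dyadic $r$.

Next consider all times at which the trajectory is at a slow point of $B_i\cap E$, for a fixed valley. We claim that $y$ is injective on this set of times, even if the trajectory leaves and returns. Let $t_0$ be such a time, with $y=y_0$ and $|b_2|=\beta\le\delta$. By (10), during the next $8/\lambda$ units of time we have $\beta/2\le|b_2|\le2\beta$, and the trajectory travels less than $\rho$. So it stays in $Q$, with $y$ strictly monotone. Meanwhile $u$ drops by at least $2\beta^2/\lambda$. By (9), we have $u<m(y_0)$ from then on. The trajectory can never again meet $Q\cap\{y=y_0\}$, where $u\ge m(y_0)$. This proves the claim, and the total slow length in $B_i\cap E$ is at most $2\sqrt2\rho$.

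At every remaining time the trajectory is at a fast point of some valley, where $b\cdot Hb\ge c_0|b|^2/4$. Integrate $\frac d{dt}|b|=-b\cdot Hb/|b|$ along the trajectory. The remaining length, multiplied by $c_0/4$, is at most $\sup|b|$ plus $A$ times the length already bounded. This proves the second estimate in (8).

**The weighted length bound.** The complement of $E$ contributes $O(1)$ to the third integral in (8). Divide the rest into $O(T)$ shells $r/2<|b|\le r$, with $r=2^{-n}\delta$. In a nondegenerate disc each shell contributes $O(L)$.

In a valley, extend $a$ to a nonnegative Lipschitz function supported in $[-5\rho,5\rho]$. Let $\Theta_t$ be the flow of $\dot y=a(y)$. Each $\Theta_t$ is increasing and preserves that interval. Put $r'=3r/c_0$. For $z=(x,y)\in B_i$ with $|b(z)|\le r\le\delta$, we have

$$\ell_T(z)\le C\big[r+\Theta_{2T}(y+r')-\Theta_{-2T}(y-r')\big].\tag{11}$$

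Indeed, the fast phase has length at most $r'$. By (10) and comparison, the slow phase stays between the two values of $\Theta$ in (11), until time $T$ or until it leaves $Q$. Its length is at most $\sqrt2$ times their difference. If it leaves $Q$, that difference exceeds $\rho$, and (11) follows from $\ell_T\le L$.

The shifts by $r'$ cost little after integration. The increments of $\Theta_{2T}$ are nonnegative, and

$$\int_{-\rho}^{\rho}\big[\Theta_{2T}(y+r')-\Theta_{2T}(y)\big]dy=\int_\rho^{\rho+r'}\Theta_{2T}-\int_{-\rho}^{-\rho+r'}\Theta_{2T}\le10\rho r'.$$

The same holds for $\Theta_{-2T}$. By (9), one shell therefore contributes at most

$$C+\frac Cr\int_{a(y)\le2r}\big[\Theta_{2T}(y)-\Theta_{-2T}(y)\big]dy.$$

The integrand vanishes where $a=0$. Summing the shells gives at most

$$CT+C\int_{a>0}\frac{\Theta_{2T}(y)-\Theta_{-2T}(y)}{a(y)}\,dy=CT+C\int_{-2T}^{2T}\int_{a>0}\frac{a(\Theta_ty)}{a(y)}\,dy\,dt.$$

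On $\{a>0\}$ the last quotient is $\partial_y\Theta_t$, so the inner integral is at most $10\rho$. This completes (8).

**The variational equation.** Fix $z$ with $b(z)\ne0$ and abbreviate $b_t=b(\Phi_tz)$. Use the moving frame $e=b_t/|b_t|$, $e^\perp$, for which $\dot e=-(e^\perp\!\cdot He)\,e^\perp$. A solution $V=\alpha e+\beta e^\perp$ of $\dot V=-HV$ satisfies

$$\dot\alpha=-(e\cdot He)\,\alpha-2(e^\perp\!\cdot He)\,\beta,\qquad\dot\beta=-(e^\perp\!\cdot He^\perp)\,\beta.$$

The logarithmic derivatives of $|b_t|$ and $J_t$ are $-e\cdot He$ and $-\operatorname{tr}H$. Solving the triangular system gives

$$|D\Phi_t(z)|\le\frac{|b_t|}{|b_0|}+J_t\frac{|b_0|}{|b_t|}+2A\int_0^tJ_\tau\frac{|b_0|\,|b_t|}{|b_\tau|^2}\,d\tau.\tag{12}$$

The set $\{|b|<e^{-AT}\}$ has area $O(e^{-AT})$, and $|D\Phi_t|\le e^{AT}$ for $t\le T$. It contributes $O(T)$ to (7). From every other starting point, the trajectory stays in $\Omega_T=\{|b|\ge e^{-2AT}\}$ up to time $T$. Integrate (12) over these points and over $t\le T$.

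The first term gives at most $L\int_{\Omega_T}|b|^{-1}$, which is $O(T)$ by the first estimate in (8). In the second term substitute $z'=\Phi_tz$, which absorbs $J_t$. For fixed $z'$, the time integral of $|b(\Phi_t^{-1}z')|$ is the length of a trajectory, hence at most $L$. We obtain the same bound.

In the third term, first integrate $|b_t|$ over $t\in[\tau,T]$. The result is at most $\ell_T(\Phi_\tau z)$. Then substitute $z'=\Phi_\tau z$ and integrate in $\tau$ as before. This gives at most $2AL\int_{\Omega_T}\ell_T|b|^{-2}=O(T)$, and (7) follows.

Take $T=C\log(e/\epsilon)$ in (3), with $C$ large. Then $\omega_f(\epsilon)\le C\epsilon^{1/2}\log(e/\epsilon)$ uniformly in $f$. By (4), this proves the upper bound in Theorem 1.

## 4 Upper bounds in every dimension

For any $d$ we have the uniform bound $I_f(T)\le Ce^{CT}$. Taking $T$ to be a small multiple of $\log(1/\epsilon)$ in (3) gives $\omega_f(\epsilon)\le C\epsilon^{\kappa_0/2}$ for some $\kappa_0>0$. By (4), this is the upper bound in Theorem 3.

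For smooth potentials we use Kozlovski's formula [6], which rests on Yomdin's work [7]. It states that a $C^\infty$ self-map $\Phi$ of a closed Riemannian manifold has topological entropy

$$h_{\rm top}(\Phi)=\lim_{n\to\infty}\frac1n\log\int\|(D\Phi^n)^\wedge\|\,d\mathrm{vol},$$

where $\wedge$ denotes the induced map on the full exterior algebra.

Extend $u_f$ smoothly to a flat torus containing $\overline\Omega$, and let $\Phi$ be the time-one map of its descending flow. On $\overline\Omega$ its iterates are the maps $\Phi_n$. The extended potential strictly decreases along nonconstant orbits. By Poincaré recurrence, every invariant probability measure is carried by fixed points. The variational principle gives $h_{\rm top}(\Phi)=0$.

The cofactor matrix has the norm of the $(d-1)$st exterior power. Hence $I_f(T)\le C_{f,\gamma}e^{\gamma T}$ for every $\gamma>0$. With $T=C\log(e/\epsilon)$, formula (3) gives $\omega_f(\epsilon)\le C_{f,\gamma}\,\epsilon^{1/2-\gamma}$ for every $\gamma>0$. By (4), this proves Theorem 2.

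## 5 Lower bounds from a saddle connection

The domain, source and weight are prescribed. We first design a potential and then solve for its conductivity along characteristics, following the viewpoint of Richter [8]. Fix an integer $k\ge s$.

Let $u_*$ be the potential of the conductivity $1$. By (1), almost every ascending trajectory of $u_*$ reaches the boundary, and it does so transversally. Choose a closed ball $B\subset\Omega$ on which $\psi\ne0$ and from which all ascending trajectories exit in bounded time. Their union $D$ is compact and contains no critical point of $u_*$.

Let $u$ be smooth and equal to $u_*$ outside a compact subset of $\operatorname{int}B$. Use $b,\Phi_t,J_t$ for this potential. Its ascending trajectories from $B$ remain in $D$ until they exit $\Omega$. Suppose that

$$\Delta u>2k\max\{0,-\lambda_{\min}(D^2u)\}\quad\text{at every critical point in }B.\tag{13}$$

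**Realizing the potential.** For smooth $F$ supported in $B$, put $\mathcal TF=\int_0^\infty(F\circ\Phi_t)J_t\,dt$. We claim that

$$\operatorname{div}(b\,\mathcal TF)=F,\qquad\|\mathcal TF\|_X\le C\|F\|_X\quad\text{for }X=L^2,\ H^k,\ C^k.\tag{14}$$

Let $\mu_*=\mu_0+\max\{0,-\lambda_{\min}(D^2u)\}$, with $\mu_0>0$ small, and put $G_t=\exp\int_0^t\mu_*(\Phi_\tau)\,d\tau$. Then $|D\Phi_t|\le G_t$, and $\int_0^tG_\tau^i\,d\tau\le G_t^i/\mu_0$ for $i\ge1$. Induction in the differentiated flow equation, using variation of constants, gives $|D^i\Phi_t|\le CG_t^i$ for $1\le i\le k$. Differentiating $J_t=\exp(-\int_0^t\Delta u(\Phi_\tau)\,d\tau)$ gives $|D^iJ_t|\le CG_t^iJ_t$.

If $\Phi_tz\in B$, the segment from $z$ to $\Phi_tz$ lies in $D$. By (13), $k\mu_*-\Delta u/2\le-c$ at the points of $D$ where $|b|$ is small. The segment spends bounded time elsewhere, since $u$ decreases at rate $|b|^2$. Thus $G_t^kJ_t^{1/2}\le Ce^{-ct}$ on the support of $F\circ\Phi_t$. The other factor $J_t^{1/2}$ is bounded there, and in $L^2$ it is absorbed by the change of variables. So the integrand of $\mathcal TF$ has norm at most $Ce^{-ct}\|F\|_X$ in each of the three spaces. It solves the continuity equation with velocity $b$, and integrating that equation in time completes (14).

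Now put $f=1+\mathcal T(g-\Delta u)$. Then $f\in C^k(\overline\Omega)$ and $L_fu=g$. The Laplacian of $u$ is positive at all its critical points, so $J_t\to0$ everywhere. Integrating the identity in (1) gives

$$f=\int_0^\infty g(\Phi_t)J_t\,dt\ge c>0.$$

Hence $u=u_f$. All these bounds are uniform under $C^{k+2}$-small changes of $u$ supported in $\operatorname{int}B$.

**The test.** Let $\epsilon=N^{-1/(2s+4)}$. Suppose that, in some orthonormal coordinates, $F=\partial_2^2V$ with $V\in C_c^\infty(\operatorname{int}B)$. Suppose also that, for some $\sigma>0$,

$$\|V\|_2\le C\epsilon^2\sigma,\qquad\|F\|_2\le C\sigma,\qquad\|F\|_{H^k}\le C\epsilon^{-k}\sigma.\tag{15}$$

Take $h=\gamma\epsilon^s\sigma^{-1}\mathcal TF$, with $\gamma>0$ small and fixed. By (14) and interpolation, $\|h\|_{H^s}\le C\gamma$. So $f$ and $f+h$ belong to $\mathcal F_s(M_0)$ for some $M_0$ independent of $N$. Moreover,

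$$L_{f+h}(u_{f+h}-u_f)=-\gamma\epsilon^s\sigma^{-1}\partial_2^2V.$$

Duality with the Dirichlet $H^2$ estimate gives $\|u_{f+h}-u_f\|_2\le C\gamma\epsilon^{s+2}=C\gamma N^{-1/2}$. The Kullback–Leibler divergence is $O(\gamma^2)$. Le Cam's two-point bound and (2) yield

$$R_N(M)\ge c\,\frac{\epsilon^s}\sigma\Big|\int Fw\Big|\qquad(M\ge M_0).\tag{16}$$

**Inserting a saddle.** Fix positive rates $\mu$, $\lambda=(2k+2)\mu$ and $\lambda'$. The last plays no role when $d=2$. Choose $\alpha\in C_c^\infty(\mathbb R)$ with $\alpha\le0$ and $\alpha(0)=-1$, such that $1+\alpha'$ has exactly two zeros $0<x_+$, with $\alpha''(0)=-\mu$ and $\alpha''(x_+)>0$. Such a function falls gently to $-1$, has slope below $-1$ on $(0,x_+)$, and then returns to zero. Choose a smooth $\beta$ on $[0,\infty)$ with $\beta(0)=1$, $\beta'(0)=-1/2$, $\beta'<0$ on $[0,1)$, and $\beta=0$ on $[1,\infty)$. Put

$$U(x)=x_1+\alpha(x_1)\,\beta\Big(\lambda x_2^2+\lambda'\sum_{i\ge3}x_i^2\Big).$$

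This equals $x_1$ outside a compact set. Where $\alpha$ or $\beta$ vanishes, $\partial_1U=1$. Elsewhere the transverse gradient vanishes only on the $x_1$ axis. So $U$ has exactly two critical points. The origin is a saddle with Hessian $\operatorname{diag}(-\mu,\lambda,\lambda',\dots,\lambda')$, and $x_+e_1$ is a nondegenerate minimum of lower value.

Using a radial cutoff in a very small ball, replace $U$ near the origin by its quadratic Taylor polynomial. The gradient changes by $O(|x|^2)$, so no critical point is created. The function stays even in each of $x_2,\dots,x_d$.

This model can be inserted at any regular point $z$ of a smooth function $u$. First replace $u$ near $z$ by its affine Taylor polynomial, with a radial cutoff. This is a $C^1$-small change. In orthonormal coordinates centered at $z$, with $e_1$ along the gradient, then replace $u(z)+|\nabla u(z)|x_1$ by $u(z)+|\nabla u(z)|\,\varrho\,U(x/\varrho)$ with $\varrho$ small. The result has two new critical points, both satisfying (13), and the three rates are multiplied by a common factor. Evenness in the transverse coordinates is preserved. The support and the supremum of the change can be made arbitrarily small.

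Insert one saddle into $u_*$ at the center $p_0$ of $B$, and rename the scaled rates $\mu,\lambda,\lambda'$. In coordinates centered at $p_0$, the ascending flow on a ball of radius $3r$ is

$$\dot x_1=-\mu x_1,\qquad\dot x_2=\lambda x_2,\qquad\dot x_i=\lambda'x_i\quad(i\ge3).\tag{17}$$

Insert a second saddle at $p_1=re_2$ if $d=2$, and at $p_1=re_3$ if $d\ge3$. Confine the change to a much smaller ball, and align the direction of rate $\lambda$ with $x_1$. Write its rates as $\Lambda\mu,\Lambda\lambda,\Lambda\lambda'$, and call the resulting potential $u$.

The open segment from $p_0$ to $p_1$ is a trajectory. Near it, $u$ is even in each transverse coordinate $x_i$, so $|\dot x_i|\le C|x_i|$. The largest critical value in $D$ is $u(p_1)$. Consequently, a trajectory in $D$ that rises a fixed amount above this value leaves $\Omega$ in bounded time.

**The planar lower bound.** Let $d=2$. Follow the ascending trajectory from $(x_1,x_2)$, with $r/2\le x_1\le r$ and $x_2\ne0$ small. It reaches $|x_2(t)|=r/2$ after time $\lambda^{-1}\log(1/|x_2|)+O(1)$. At that moment $x_1(t)\asymp|x_2|^{\mu/\lambda}$.

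If $x_2<0$, it continues to $x_2(t)=-2r$, which is a fixed amount above the level of $p_1$, and exits in bounded time. If $x_2>0$, it reaches the quadratic neighborhood of $p_1$ in bounded time, still with $x_1(t)\asymp x_2^{\mu/\lambda}$. It stays there for time $\mu(\Lambda\lambda^2)^{-1}\log(1/x_2)+O(1)$ and then exits in bounded time.

During each linear transit, the distance to the saddle has bounded time integral. Hence, uniformly,

$$-w(x)=\Big(\frac{\psi(p_0)}\lambda+c_1\mathbf 1_{x_2>0}\Big)\log\frac1{|x_2|}+O(1),\qquad c_1=\frac{\mu\,\psi(p_1)}{\Lambda\lambda^2}\ne0.$$

Choose a nonzero $\chi_0\ge0$ in $C_c^\infty(1,2)$, and $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta'(0)=1$. Take

$$V(x)=\epsilon^2\chi_0(2x_1/r)\,\zeta(x_2/\epsilon).$$

Then (15) holds with $\sigma=\epsilon^{1/2}$. Since $\int\zeta''=0$, the first saddle contributes only $O(\epsilon)$ to $\int Fw$. The second is seen from one side only, and $\int_0^\infty\zeta''=-1$. Therefore

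$$\int Fw=c_1\,\epsilon\log(1/\epsilon)\int\chi_0(2x_1/r)\,dx_1+O(\epsilon).$$

By (16), $R_N(M)\ge c\,\epsilon^{s+1/2}\log(1/\epsilon)$ for large $N$. This proves Theorem 1.

## 6 A slower rate in dimension three and above

For $d\ge3$ there is room to corrugate the connection. A corrugation too small to affect a fixed Sobolev norm changes the time spent at the second saddle. Pulled back through the first saddle, it makes $w$ oscillate across many sheets. The idea is modeled on the classical examples of volume growth in finite smoothness (see [7]).

Put $n=k+3$. In the construction of Section 5, choose

$$\lambda'<\frac{\mu}{4n(d-2)},\qquad\text{so that}\qquad\kappa_1:=\frac{\lambda+2(d-2)\lambda'}{\lambda+\mu/(2n)}<1.$$

Both expressions are unaffected by a common rescaling of the rates. For large $N$, define $T$ and a wavelength $\delta$ by

$$\epsilon=\delta e^{-\lambda T},\qquad\delta=e^{-\mu T/(2n)}.$$

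Then $\delta=o(e^{-\lambda'T})$.

The function $Z=x_2x_3^{-\lambda/\lambda'}$ is a first integral of (17) on $x_3>0$. Let $\vartheta$ be smooth and $1$-periodic, equal to $0$ on an open interval $I_0\subset(0,1)$ and to $1$ on an open interval $I_1\subset(0,1)$. Let $\chi_1\ge0$ be smooth, supported within distance $r/8$ of $(r/2)e_3$, and positive at that point. Use the reference potential

$$u_T=u+\delta^n\,x_1\chi_1(x)\,\vartheta(Z/\delta).$$

We have $\|u_T-u\|_{C^{k+2}}=O(\delta)$. The bounds of Section 5, including (16), therefore hold uniformly for large $T$. From now on $w$ is the exit potential of $u_T$.

Choose $\zeta\in C_c^\infty(0,1)$ with $\zeta''$ compactly supported in $I_0\cup I_1$ and $\int_{I_1}\zeta''=1$. This is possible because $1$, $t$ and $\mathbf 1_{I_1}$ are linearly independent on $I_0\cup I_1$. Put

$$\Xi(x)=\chi_0(2x_1/r)\,\chi_0(e^{\lambda'T}x_3)\prod_{i\ge4}\chi_0(e^{2\lambda'T}x_i),$$

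$$V=\big(\delta x_3^{\lambda/\lambda'}\big)^2\,\Xi\sum_l\zeta(Z/\delta-l),\qquad F=\partial_2^2V=\Xi\sum_l\zeta''(Z/\delta-l),$$

where the sums run over the integers $0\le l\le e^{-\lambda'T}/\delta$.

These functions are supported in a set of volume $O(\sigma^2)$, where

$$\sigma^2=e^{-(\lambda+2(d-2)\lambda')T}=\epsilon^{\kappa_1}.$$

On that set $\delta x_3^{\lambda/\lambda'}\asymp\epsilon$. In the variables $x_1$, $e^{\lambda T}x_2$, $e^{\lambda'T}x_3$ and $e^{2\lambda'T}x_i$ for $i\ge4$, the function $Z$ has bounded derivatives, and each derivative of $F$ costs $O(1/\delta)$. Undoing the scaling costs at most $e^{\lambda T}$ per derivative. Thus (15) holds.

Follow the ascending trajectory from a point of $\operatorname{supp}F$. It reaches $x_3=r/4$ at time $T+O(1)$. At that moment $x_1\asymp e^{-\mu T}$, and the other transverse coordinates are $O(e^{-\lambda'T})$. It then crosses the support of $\chi_1$ in bounded time, passing within $o(1)$ of $(r/2)e_3$. The vector field there differs from (17) by $O(\delta^{n-1})=o(\delta)$. So $Z/\delta$ stays in the same interval $I_0$ or $I_1$ modulo one, and the coordinates $x_2,x_4,\dots,x_d$ remain $O(e^{-\lambda'T})$.

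For phases in $I_0$ the flow is unchanged, and $x_1\asymp e^{-\mu T}$ after the crossing. For phases in $I_1$,

$$\dot x_1=-\mu x_1+\delta^n(\chi_1+x_1\partial_1\chi_1),$$

so $x_1\asymp\delta^n=e^{-\mu T/2}$ after the crossing. By evenness, these sizes persist up to the quadratic neighborhood of $p_1$.

There $x_1$ grows to a fixed size in time $\mu T/(\Lambda\lambda)+O(1)$ in the first case, and $\mu T/(2\Lambda\lambda)+O(1)$ in the second. During that time the weakly expanding coordinates grow by a factor at most $Ce^{\lambda'\mu T/\lambda}$. They remain $o(1)$ because $\mu<\lambda$. The trajectory is then a fixed amount above the level of $p_1$ and exits in bounded time. Uniformly on $\operatorname{supp}F$, we conclude that

$$-w=\psi(p_0)\,T+c_2\,T\big(2-\vartheta(Z/\delta)\big)+O(1),\qquad c_2=\frac{\mu\,\psi(p_1)}{2\Lambda\lambda}\ne0.$$

Integrating first in $x_2$ gives $\int F=0$ and $\int F\,\vartheta(Z/\delta)\asymp\sigma^2$. Also $\|F\|_1=O(\sigma^2)$. Hence $|\int Fw|\asymp T\sigma^2$ for large $T$. By (16),

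$$R_N(M)\ge c\,\epsilon^s\sigma=c\,N^{-(2s+\kappa_1)/(4s+8)}\qquad(M\ge M_0).$$

Together with Section 4, this proves Theorem 3. Each $u_T$ is smooth, so Theorem 2 applies to every one of these references. The slower rate arises because the least favorable reference changes with $N$.
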